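# The Price of Model Combination in a Bandit Problem with Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

In regression, $m$ procedures can be combined at an additive cost of order $\log m$. We determine the corresponding cost for allocation strategies in the bandit problem with i.i.d. covariates, bounded rewards and a fixed number of arms. Suppose that one of $m$ given strategies, run alone, has expected regret at most $t^{1-\gamma}$ at every time $t\le N$, where $\gamma\in(0,1/2)$ is known and $\log m\le N^{1/3}$. In the worst case over the candidates, the best achievable regret is of exact order
$$\min\{m^{\gamma}N^{1-\gamma},\ N^{1/(1+\gamma)}\}.$$
For $\gamma=1/2$ the same holds up to a factor $\log N$. The lower bound needs only two arms, Bernoulli rewards and a uniform covariate. With three arms it persists, up to logarithmic factors, in a variable selection problem where the correct candidate performs well on every fixed covariate sequence.

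We also identify models that can be combined cheaply. Suppose that rewards are Bernoulli with means in $[1/4,3/4]$, and that each model lets the arms range freely over one countable class of functions. If each model permits two-armed regret $t^{1-\gamma}$, $\gamma<1/2$, under all covariate distributions, then the union permits regret $\tilde O(N^{1-\gamma})+O(\sqrt{N\log m})$.

**Keywords:** contextual bandit problem, model combination, oracle inequality, minimax lower bound, variable selection

## 1. Introduction

In the bandit problem with covariates, which goes back to Woodroofe (1979), a player observes a covariate, pulls one of $l$ arms, and sees the reward of that arm only. Yang and Zhu (2002) began the nonparametric theory. For $\kappa$-Hölder mean rewards on $[0,1]^d$ with $\kappa\le1$, the minimax regret over $N$ rounds is of order $N^{1-1/(2+d/\kappa)}$ (Rigollet and Zeevi, 2010; Perchet and Rigollet, 2013).

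The player seldom knows which model is right. In regression this is a minor difficulty, because aggregation matches the best of $m$ procedures up to a term proportional to $\log m$ (Tsybakov, 2003; Yang, 2004; Audibert, 2009). Qian and Yang (2016) brought model combination into randomized allocation and proved strong consistency. Their finite-time results, both for a single kernel estimator, left a gap. Randomized allocation, which they could combine, had the rate $N^{1-1/(3+d/\kappa)}$. An upper confidence bound strategy had the minimax rate up to a logarithm, but they did not know how to combine it. They asked whether a combined strategy can keep the minimax rate, and whether its regret obeys an oracle inequality.

Related questions arise in online learning. Maillard and Munos (2011) use uniform exploration to combine many learners, which turns regret $N^{1/2}$ into $N^{2/3}$. Agarwal et al. (2017) and Cutkosky et al. (2020) preserve the exponent of $N$ but pay a power of $m$. Agarwal et al. (2017) and Luo et al. (2022) ask whether this power can be replaced by a logarithm, and the latter achieve it for specially designed learners. A logarithmic cost is also available when the candidates are fixed rules (Auer et al., 2002) or come with guarantees on their estimation error (Foster and Rakhlin, 2020; Simchi-Levi and Xu, 2022).

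The lower bounds known to us do not decide the matter for a fixed number of arms. The bound $\sqrt{mN}$ obtained by treating candidates as arms needs $m$ arms. The impossibility theorem of Agarwal et al. (2017) uses an adversarial construction. Marinov and Zimmert (2021) study the cost of not knowing the complexity of the right model, whereas our candidates share one known regret bound. The two-armed example of Foster and Rakhlin (2020) against gap-dependent bounds forces only regret $\sqrt N$, which the usual remainder $\sqrt{N\log m}$ absorbs.

Our main contribution is the optimal rate for combining arbitrary strategies. A power of $m$ is unavoidable even with two arms, and once $m\ge N^{\gamma/(1+\gamma)}$ nothing improves on the rate of uniform exploration. For $\gamma=1/(2+d/\kappa)$ that rate is
$$N^{1/(1+\gamma)}=N^{1-1/(3+d/\kappa)}.$$
Thus the gap between the two exponents of Qian and Yang is exactly the worst-case price of combination. For $\gamma=1/2$ we recover the exponent $2/3$ of Maillard and Munos.

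We then show that the same price can be charged merely for not knowing which of $m$ covariates is the relevant one. Finally, we prove that the price disappears, up to logarithms, for models that let each arm range freely over a common class and are learnable under all covariate distributions.

As is usual in aggregation theory, the hard candidates depend on $m$ and $N$. Their models are not Hölder balls, and we make no claim about the exact rate of randomized allocation with a single kernel estimator.

Section 2 gives the setup and Section 3 describes two algorithms. Section 4 contains the matching bounds, and Section 5 the positive result for regression models. Section 6 concludes. The proofs of the theorems are in Appendix A.

## 2. Problem Setup

There are $l\ge2$ arms. The vectors $(X_n,Y_{1,n},\dots,Y_{l,n})$, $n\ge1$, are i.i.d. The covariate $X_n$ has distribution $P_X$ on $[0,1]^d$, the rewards lie in $[0,1]$, and $f_i(x)=E(Y_{i,n}\mid X_n=x)$. We call the rewards *Bernoulli* if, given $X_n$, they are independent and take values in $\{0,1\}$.

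A strategy $\eta$ specifies the conditional distribution of the arm $I_n$ given $X_n$ and the past observations $(X_j,I_j,Y_{I_j,j})$, $j<n$. A strategy described with private coins is put in this form by integrating them out. With $f^*=\max_i f_i$, the cumulative regret is
$$R_n(\eta)=\sum_{j=1}^n\big(f^*(X_j)-f_{I_j}(X_j)\big).$$

We are given candidates $\eta_1,\dots,\eta_m$. The quantity $R_t(\eta_r)$ always refers to a run of $\eta_r$ on its own.

**Assumption 1.** *For known constants $\gamma\in(0,1/2]$ and $A\ge1$, at least one candidate satisfies $ER_t(\eta_r)\le At^{1-\gamma}$ for all $1\le t\le N$.*

The minimax regret of combination is
$$\mathcal R_\gamma(m,N)=\sup_{\eta_1,\dots,\eta_m}\ \inf_\eta\ \sup\ ER_N(\eta),$$
where the inner supremum is over the bandit problems in which Assumption 1 holds with $A=1$. The combined strategy $\eta$ knows the candidates completely and need not follow any of them. Put
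$$\psi_\gamma(m,N)=\min\{m^\gamma N^{1-\gamma},\ N^{1/(1+\gamma)}\}.$$
The two terms are equal at $m=N^{\gamma/(1+\gamma)}$.

## 3. Algorithm

Both algorithms below are assembled from known ideas. We analyze them so that the lower bounds can be matched up to constants under Assumption 1 alone.

### 3.1 Many Candidates

Algorithm A has an integer parameter $t\le N$. It uses the replay method of Li et al. (2010).

**STEP 1.** For the first $2lt$ rounds, pull an arm uniformly at random.

**STEP 2.** In each of these rounds, let every candidate propose an arm based on its own records. The candidate records the round if its proposal equals the pulled arm.

**STEP 3.** Turn candidate $r$ into a fixed rule. The rule draws $s$ uniformly from $\{0,\dots,t-1\}$ and acts as $\eta_r$ would after its first $s$ records. If there are fewer than $t$ records, the rule pulls arm 1.

**STEP 4.** For the remaining rounds, run EXP4 (Auer et al., 2002) over these $m$ rules.

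### 3.2 Few Candidates

Algorithm B has a parameter $\beta\in(0,1/2]$. The use of several copies of each candidate is taken from Jin et al. (2023). The bonus in the weights follows Foster et al. (2020) and Luo et al. (2022).

**STEP 1.** Put $k_0=\lceil\log_2(1/\beta)\rceil$ and $W_{1,r}=1/m$. Create copies $(r,k)$ of $\eta_r$ for $0\le k<k_0$. Each copy restarts from scratch after blocks of $1,2,4,\dots$ recorded rounds.

**STEP 2.** At time $n$, set $k_{n,r}=\min\{k_0,\lceil\log_2(1/W_{n,r})\rceil\}$. Draw $r_n$ from $W_n$ and write $k=k_{n,r_n}$.

**STEP 3.** If $k=k_0$, pull arm 1. Otherwise let copy $(r_n,k)$ choose the arm. By an independent coin, this copy records the round with probability $2^{-k}/W_{n,r_n}$.

**STEP 4.** Update the weights as follows and return to Step 2:
$$W_{n+1,r}\propto W_{n,r}\exp\Big(-\beta\,\frac{(1-Y_{I_n,n})I(r_n=r)}{W_{n,r}}+\beta^22^{k_{n,r}}\Big).$$

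## 4. The Optimal Rate of Combination

### 4.1 Finite-Time Regret Analysis

**Theorem 1.** *(a) For arbitrary candidates, Algorithm A satisfies*
$$ER_N\le \frac Nt\min_r ER_t(\eta_r)+2lt+Ne^{-t/4}+2\sqrt{lN\log m}.$$

*(b) Suppose Assumption 1 holds and $2\le m\le N^{1/3}$. Run Algorithm B with $\beta=\min\{1,A(m/N)^\gamma\}/m$. Then $ER_N\le C_\gamma Am^\gamma N^{1-\gamma}$ if $\gamma<1/2$, and $ER_N\le CA\sqrt{mN}\log N$ if $\gamma=1/2$.*

Algorithm A explores blindly, and Algorithm B shares no data between candidates. We show next that the better of the two nevertheless has the optimal rate.

### 4.2 A Lower Bound with Two Arms

**Theorem 2.** *Let $l=2$, let $P_X$ be uniform on $[0,1]$, and let the rewards be Bernoulli. Given $m,N\ge1$ and $0<\Delta\le\min\{1/4,1/m\}$, put $L=\lceil16N\Delta/m\rceil$. There are finite sets $\mathcal F_1,\dots,\mathcal F_m$ of pairs of continuous mean reward functions, and strategies $\eta_1,\dots,\eta_m$, with the following properties.*

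*(a) For every $f\in\mathcal F_r$ and every $t\ge1$, $ER_t(\eta_r)\le2\min\{t\Delta,\,640L\}$.*

*(b) Every strategy has $ER_N\ge N\Delta/48$ for some $f\in\bigcup_r\mathcal F_r$.*

*The same holds for $l>2$ after adding arms with reward zero.*

In the construction, each model names a small region where pulling the inferior arm reveals the best decisions elsewhere. Costly but informative actions are familiar from Russo and Van Roy (2018). Here we spread the information by secret sharing (Shamir, 1979; Ozarow and Wyner, 1984). As a result, a wrong model cannot be told from the right one until a constant fraction of its exploration cost has been paid.

**Corollary 1.** *Let $2\le m\le\exp(N^{1/3})$. For $\gamma\in(0,1/2)$,*
$$c\,\psi_\gamma(m,N)\le\mathcal R_\gamma(m,N)\le C_{\gamma,l}\,\psi_\gamma(m,N),$$
*where $c>0$ is an absolute constant. For $\gamma=1/2$ and $N\ge2$, the same holds with an extra factor $\log N$ on the right.*

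*Proof.* If $m\le N^{\gamma/(1+\gamma)}$, the upper bound is Theorem 1(b). Otherwise use Theorem 1(a) with $t=\lceil N^{1/(1+\gamma)}\rceil$.

For the lower bound, candidates may be repeated. We can therefore replace $m$ by $\min\{m,\lfloor N^{\gamma/(1+\gamma)}\rfloor\}$, which changes $\psi_\gamma$ by at most a factor 2. Take $\Delta=(m/N)^\gamma/5120$. Then $m\Delta\le1$ and $L\le2(N/m)^{1-\gamma}$, so
$$2\min\{t\Delta,640L\}\le2(t\Delta)^{1-\gamma}(640L)^\gamma\le2\cdot5120^{\gamma-1}1280^\gamma\,t^{1-\gamma}\le t^{1-\gamma}.$$
Now apply Theorem 2. □

The next corollary concerns oracle inequalities, with no rate assumed for the candidates.

**Corollary 2.** *Let $l=2$, $K\ge1$ and $2^{22}K\le\min\{m,\sqrt N\}$. Suppose that for any $m$ candidates there is a strategy satisfying*
$$ER_N\le K\min_r ER_N(\eta_r)+D \tag{1}$$
*in every Bernoulli problem with a uniform covariate and continuous mean rewards. Then $D\ge cN/K$. Conversely, Algorithm A satisfies (1) with $D=C(N/K+\sqrt{N\log m})$. The constants $c,C>0$ are absolute.*

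*Proof.* Apply Theorem 2 with $m_0=\lfloor2^{22}K\rfloor$ candidates and $\Delta=1/m_0$. Then $L\le17N/m_0^2$, and
$$D\ge\frac N{48m_0}-1280KL\ge\frac N{96m_0}.$$
For the converse, take $t=\lceil N/K\rceil$ in Theorem 1(a) and use $R_t\le R_N$. □

Consequently, a leading constant that does not depend on $m$ forces a remainder linear in $N$. For arbitrary candidates, no oracle inequality of the kind known in regression exists.

### 4.3 Variable Selection

The candidates in Theorem 2 rely on the covariates visiting their special regions. One might expect the difficulty to vanish for candidates that work under every covariate distribution. It does not, even when all candidates are the same strategy applied to different coordinates.

**Theorem 3.** *Let $l=3$ and let the rewards be Bernoulli. There are absolute constants $c,C,N_0>0$ such that the following holds for all $N\ge N_0$, $m\ge1$ and $\gamma\in(0,1/2]$. There exist a finite set $\mathcal G$ of triples $g=(g_1,g_2,g_3)$ of step functions on $[0,1]$, and a strategy $\eta^\circ$ for a scalar covariate, with two properties.*

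*(a) For every $g\in\mathcal G$, every covariate sequence fixed in advance, and every $t\le N$,*
$$ER_t(\eta^\circ)\le Ct^{1-\gamma}\log^2N.$$

*(b) Let $P_X$ be uniform on $[0,1]^m$. For every strategy there are $r\le m$ and $g\in\mathcal G$ such that, with $f_i(x)=g_i(x_r)$,*
$$ER_N\ge c\,\psi_\gamma(m,N).$$

By conditioning, part (a) covers i.i.d. covariates with any distribution. It does not cover covariates chosen in reaction to the play. By Theorem 1, part (b) is sharp up to logarithmic factors when $\log m\le N^{1/3}$.

For example, take $\gamma=1/2$ and $m\approx N^{1/3}$. A player who knows the relevant variable has regret $\tilde O(\sqrt N)$. A player who does not know it has regret of order at least $N^{2/3}$.

## 5. Combining Regression Models

In Theorem 3, one arm carries information about another. We now exclude this, and let a model be a class of functions in which each arm's mean reward varies freely.

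**Assumption 2.** *The rewards are Bernoulli, and $\mathcal G_1,\dots,\mathcal G_m$ are countable classes of measurable functions from $[0,1]^d$ to $[1/4,3/4]$. There are known constants $\gamma\in(0,1/2)$ and $A\ge1$ with the following property. For every $r$, every $t\le N$ and every finitely supported $P_X$, some two-armed strategy has $ER_t\le At^{1-\gamma}$ for all $f_1,f_2\in\mathcal G_r$.*

The strategy in Assumption 2 may depend on $r$, $t$ and $P_X$. Nothing is assumed about smoothness, convexity or entropy.

**Theorem 4.** *Suppose Assumption 2 holds and $N\ge3$. For every $l$ there is a strategy such that*
$$ER_N\le C_{\gamma,l}\Big(AN^{1-\gamma}(\log N)^{\gamma/(1-2\gamma)}+\sqrt{N\log m}\Big)$$
*for every $P_X$ and all $f_1,\dots,f_l\in\bigcup_r\mathcal G_r$.*

Different arms may follow different models, as Qian and Yang (2016) intended. The proof shows that small regret forces small metric entropy, and taking a union adds only $\log m$ to the entropy. Foster and Rakhlin (2020) prove an entropy lower bound on regret for a modified version of a given class. We need such a bound for the class itself, and obtain it by an induction over scales.

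## 6. Conclusions

A regret guarantee alone does not make a strategy cheap to combine. Under i.i.d. covariates, the worst-case rate is the smaller of two: that of letting each candidate explore separately, and that of exploring uniformly on behalf of all. Theorems 3 and 4 show that, among models learnable under all covariate distributions, constraints linking the arms can turn a logarithmic price into a polynomial one.

We have not determined the sharp dependence on $l$ or the additional cost of an unknown $\gamma$. We also do not know whether Theorem 3 holds with two arms.

## Appendix A. Lemmas and Proofs

We use the following result repeatedly.

**Lemma 1** (Auer et al., 2002; Bubeck and Cesa-Bianchi, 2012, Theorem 4.2). *Consider $M$ rules that map covariates to distributions on $l$ arms, with rewards in $[0,1]$. For every covariate sequence and every $t$, the expected reward of EXP4 with a decreasing learning rate over the first $t$ rounds is at most $2\sqrt{lt\log M}$ below that of each rule.*

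### A.1 Proof of Theorem 1

*Part (a).* Assume $2lt<N$, since otherwise the bound is trivial. Imagine that uniform sampling continues forever. A candidate records each round with probability $1/l$, independently of the past, the covariate, its proposal and the rewards. Its records therefore have the law of a stand-alone run.

The rule built from the first $t$ records has expected regret $ER_t(\eta_r)/t$ at a fresh covariate. It differs from the rule of Step 3 with probability at most $P(\mathrm{Bin}(2lt,1/l)<t)\le e^{-t/4}$. Lemma 1 completes the proof.

*Part (b).* Put $\delta=A(m/N)^\gamma$. We may assume $\delta<1$, so that $\beta=\delta/m$. Let $a_{n,r}\in[0,1]$ be the expected regret at time $n$ given the past and given $r_n=r$.

Write the exponent in Step 4 as $-x_{n,r}+y_{n,r}$, where $y_{n,r}=\beta^22^{k_{n,r}}\le1$. For $x\ge0$ and $0\le y\le1$,
$$e^{-x+y}\le e^{-x}+e^y-1\le1-x+x^2/2+7y/4.$$
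Hence, for each $r$,
$$-\log m+\sum_n(y_{n,r}-x_{n,r})\le\sum_n\log\sum_sW_{n,s}e^{-x_{n,s}+y_{n,s}}\le\sum_{n,s}W_{n,s}\Big(-x_{n,s}+\frac{x_{n,s}^2}2+\frac{7y_{n,s}}4\Big).$$
Given the past, $x_{n,s}$ has mean $\beta(1-Ef^*(X_1)+a_{n,s})$, and $\sum_sW_{n,s}x_{n,s}^2$ has mean at most $\beta^2m$. Also $\sum_sW_{n,s}y_{n,s}\le2\beta^2m$. Taking expectations, and adding and subtracting $2\delta N$, gives
$$ER_N\le\frac{\log m}\beta+6\delta N+E\sum_n\big(a_{n,r}-\beta2^{k_{n,r}}-2\delta\big). \tag{2}$$

Let $r$ be the candidate in Assumption 1. Terms with $k_{n,r}=k_0$ are negative. Fix $k<k_0$. When $k_{n,r}=k$, copy $(r,k)$ records the round with probability $2^{-k}$, independently of that round's data. These times therefore contribute
$$2^kE\big[G-(\beta2^k+2\delta)T\big]$$
to (2), where $T$ is the number of rounds recorded by the copy and $G$ is the regret in those rounds.

For $t=1,2,4,\dots$, let $p_t$ be the probability that the block of length $t$ receives a round. This requires $t\le N$. Such a block is an initial segment of a fresh stand-alone run, and the regret of each round is nonnegative. Thus
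$$EG\le\sum_tp_tAt^{1-\gamma},\qquad ET\ge\frac12\sum_tp_tt.$$
The contribution of level $k$ is consequently at most
$$2^k\sum_tt\,\big(At^{-\gamma}-\delta-\beta2^{k-1}\big)_+.$$

A term vanishes unless $t<N/m$ and $2^k<2At^{-\gamma}/\beta$. Summing over $k$ in (2) yields
$$ER_N\le6\delta N+\frac m\delta\Big(\log m+4A^2\sum_{t<N/m}t^{1-2\gamma}\Big),$$
where $t$ runs over powers of two. Since $m\le N^{1/3}$, the bracket is at most $C_\gamma A^2(N/m)^{1-2\gamma}=C_\gamma\delta^2N/m$ when $\gamma<1/2$. It is at most $CA^2\log N$ when $\gamma=1/2$. □

### A.2 Proof of Theorem 2

**Lemma 2.** *For every $L\ge1$ there are vectors $v_1,\dots,v_L$ and $w_1,\dots,w_{80L}$ in $\mathbb F_2^{10L}$ such that:*

*(i) any $L$ of the $w_a$, together with all the $v_k$, are linearly independent;*

*(ii) every nonzero $\xi\in\mathbb F_2^{10L}$ has $\langle\xi,w_a\rangle=1$ for at least $20L$ indices $a$.*

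*Proof.* Choose the vectors independently and uniformly. Property (i) concerns at most $2^L(80e)^L$ nontrivial linear combinations, each of which vanishes with probability $2^{-10L}$. It therefore fails with probability below $0.43$. By Hoeffding's inequality, (ii) fails with probability at most $2^{10L}e^{-10L}<0.05$. □

*The models.* Divide $[0,1/3]$ into $L$ equal cells $B_1,\dots,B_L$. Divide $[2/3,1]$ into $m$ equal intervals $S_1,\dots,S_m$. Divide each $S_r$ into $160L$ equal cells, indexed by $(a,b)\in\{1,\dots,80L\}\times\mathbb F_2$. Let $\varphi$ be the tent function on each cell, equal to 0 at the endpoints and 1 at the midpoint.

Put $f_1\equiv1/2$. Given $\sigma\in\mathbb F_2^L$ and $\xi_1,\dots,\xi_m\in\mathbb F_2^{10L}$, define
$$f_2(x)=\begin{cases}\frac12+(-1)^{\sigma_k}\Delta\varphi(x),&x\in B_k,\\[2pt] 1-\frac32x,&x\in[1/3,2/3],\\[2pt] \frac14\varphi(x)\,I(\langle\xi_r,w_a\rangle=b),&x\text{ in cell }(a,b)\text{ of }S_r.\end{cases}$$
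This function is continuous. The model $\mathcal F_r$ consists of the pairs $(f_1,f_2)$ for which $\sigma_k=\langle\xi_r,v_k\rangle$ for all $k$.

*Part (a).* Consider a search that pulls arm 2 on $S_r$ and arm 1 elsewhere. A reward of 1 from arm 2 in cell $(a,b)$ certifies the equation $\langle\xi_r,w_a\rangle=b$. Once these equations determine $\xi_r$, the player knows $\sigma$ and plays optimally.

While their rank is below $10L$, some nonzero vector is orthogonal to all the $w_a$ collected so far. By Lemma 2(ii), at least a quarter of all the $w_a$ lie outside their span. Each pull on $S_r$ therefore raises the rank with probability at least $\frac14\cdot\frac12\cdot\frac18=\frac1{64}$.

In expectation the search thus takes at most $640L$ pulls on $S_r$ and at most $1920mL$ rounds. Each such pull costs at most $1/2$. The expected cost per round from $[0,1/3]$ is at most $\Delta/6$. Since $m\Delta\le1$, the total expected regret is at most $640L$.

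Let $\eta_r$ pull arm 1 for $\lfloor640L/\Delta\rfloor$ rounds and then start the search. Arm 1 never costs more than $\Delta$, so (a) follows.

*Part (b).* Fix a strategy and let $\xi_1,\dots,\xi_m$ be independent and uniform. Under $P_r$, let $\sigma$ be determined by $\xi_r$ as in $\mathcal F_r$. Under $P_0$, let $\sigma$ be uniform and independent of all the $\xi_r$. Let $Z_n$ be the regret up to time $n$ from covariates in $[0,1/3]$.

We first bound $E_0Z_N$. For $0\le u\le1/4$, the Kullback–Leibler divergence between Bernoulli$(1/2+u)$ and Bernoulli$(1/2-u)$ is at most $16u^2$. Flipping $\sigma_k$ alone therefore changes the law of the observations by a divergence of at most $16N\Delta^2/(3L)\le1/3$. By Pinsker's inequality, the total variation distance is at most $1/2$. At every time and every interior point of $B_k$, a wrong arm is thus chosen with $P_0$-probability at least $1/4$. Since $\int_0^{1/3}\varphi=1/6$,
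$$E_0Z_N\ge N\Delta/24. \tag{3}$$

Call a pull of arm 2 on $[2/3,1]$ a *probe*. Each probe costs at least $1/4$. Let $\tau$ be the time of probe number $\lceil mL/2\rceil$, or $N$ if there is no such probe. Put
$$Z=Z_\tau+\tfrac14\,\#\{\text{probes up to time }\tau\}.$$
Then $R_N\ge Z$. Moreover $Z\ge Z_N$, because $\tau<N$ implies $Z\ge mL/8\ge N\Delta$.

Let $G_r$ be the event that $S_r$ receives at most $L$ probes up to time $\tau$. Since $\lceil mL/2\rceil\le m(L+1)/2$, at least half of the events $G_1,\dots,G_m$ always occur.

Fix $\sigma$ and a sequence of observations, stopped at $\tau$, that belongs to $G_r$. Its likelihood depends on $\xi_r$ only through at most $L$ of the bits $\langle\xi_r,w_a\rangle$. By Lemma 2(i), these bits and $\sigma$ are jointly uniform under both priors. Hence the joint laws of $\sigma$ and the stopped observations under $P_r$ and $P_0$ agree on $G_r$. The variable $Z$ is a function of these quantities, so (3) gives
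$$\frac1m\sum_rE_rR_N\ge\frac1m\sum_rE_0\big[Z\,I(G_r)\big]\ge\frac12E_0Z_N\ge\frac{N\Delta}{48}.$$
Additional arms with reward zero are never optimal and give no information, so they do not affect the argument. □

### A.3 Proof of Theorem 3

Irrelevant coordinates are only independent randomness. As in Corollary 1, we may therefore assume $m\le N^{\gamma/(1+\gamma)}\le N^{1/3}$. Throughout, $N$ exceeds a sufficiently large absolute constant. Put
$$\lambda=\log N,\quad\Delta=\tfrac14(m/N)^\gamma,\quad L=\lceil\lambda(N/m)^{1-\gamma}\rceil,\quad k=\lceil10^4\lambda\rceil,\quad s=kL.$$
Then
$$m\Delta\le\tfrac14,\qquad N^{1/3}\le L\le2\lambda N,\qquad4N\Delta^2\le L/(4\lambda). \tag{4}$$

Let $\mathbb F$ be a field of characteristic two with $N^8\le|\mathbb F|\le2N^8$. Divide $[0,1]$ into equal cells indexed by $\mathcal U=\{1,\dots,m\}\times\mathbb F$. The cell $(b,z)$ belongs to *group* $b$. A bar denotes an average over $\mathcal U$.

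**Lemma 3.** *There are functions $y_\theta:\mathcal U\to\{-1,1\}$, $1\le\theta\le2^L$, such that:*

*(i) $|\overline{y_\theta}|\le N^{-3}$ for all $\theta$, and $|\overline{y_\theta y_{\theta'}}|\le N^{-3}$ for all $\theta\ne\theta'$;*

*(ii) for any $s$ distinct cells and any labeling of them by signs, fewer than $N$ of the $y_\theta$ agree with at least $3s/4$ of the labels.*

*Proof.* Choose all values independently and uniformly. By Hoeffding's inequality, (i) fails with probability at most $2\cdot4^Le^{-N^2/2}$. A given $y_\theta$ agrees with at least $3s/4$ of $s$ given labels with probability at most $e^{-s/8}$. So (ii) fails with probability at most
$$(2|\mathcal U|)^s\,2^{LN}e^{-sN/8}\le\big(2N^9e^{-N/16}\big)^s.$$
Both bounds are below $1/2$. □

Fix a nonzero $\mathbb F_2$-linear map from $\mathbb F$ to $\{0,1\}$. Let $\mathcal H$ be the family of its compositions with the $|\mathbb F|^L$ polynomials over $\mathbb F$ of degree less than $L$. By interpolation, the values of a uniform member of $\mathcal H$ at any $L$ distinct points are independent fair bits.

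The class $\mathcal G$ is indexed by $\theta$ and $h_1,\dots,h_m\in\mathcal H$. On the cell $u=(b,z)$, set
$$g_1=\frac12,\qquad g_2=\frac12+\Delta y_\theta(u),\qquad g_3=\begin{cases}1/8,&y_\theta(u)=-1,\\ h_b(z)/4,&y_\theta(u)=1.\end{cases}$$
The value of $g_3$ on a cell determines the best arm there. Yet $L$ pulls of arm 3 at distinct cells of one group look like pure noise.

#### Proof of part (a)

We first describe a search. It pulls arm 1 unless one of the following two procedures, run in parallel, directs otherwise.

*Group procedure.* At the first visit to a cell, open a *sample* with probability $\lambda/(ms)$. The sample consists of the next $s$ first visits to cells of the same group, and arm 3 is pulled at these visits. Samples may overlap. When a sample is complete, fit $g_3$ to it by least squares over $(\theta,h)$. Output its $s$ cells, labeled by the fitted $y_{\hat\theta}$.

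*Cell procedure.* At each visit to an unmarked cell, mark it with probability $1/m$. Pull arm 3 at the next $k$ visits to a marked cell, after which the cell is *resolved*. Label it $-1$ if the average of these rewards is within $1/16$ of $1/8$, and $1$ otherwise. At later visits, pull arm 1 for label $-1$ and arm 2 for label $1$. When $s$ cells are resolved, output them with their labels.

The search ends at the first output. We then list the $y_\theta$ that agree with at least $3s/4$ of the labels, and run EXP4 on arms 1 and 2 over the corresponding rules. If the list is empty, we pull arm 1. By Lemma 3(ii), the list has fewer than $N$ members.

*The labels are reliable.* The times at which arm 3 is pulled depend only on the covariates and the coins, so we condition on both. A resolved cell is mislabeled with probability at most $2e^{-k/128}\le N^{-2}$.

Now consider a complete sample. Let a competitor have squared Euclidean distance $\rho^2$ from the true $g_3$ on this sample. By Hoeffding's inequality, it fits at least as well as the truth with probability at most $e^{-\rho^2/2}$. If more than $s/4$ of its labels are wrong, then $\rho^2\ge s/256$. The probability that any such competitor is selected is at most $(2|\mathbb F|)^Le^{-s/512}\le N^{-2}$.

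There are at most $N$ resolved cells and at most $N$ samples. So with probability at least $1-2/N$, all resolved cells are labeled correctly and any list produced contains the true $y_\theta$.

*The search ends soon.* Count time from the start of the search, and imagine that both procedures continue after an output. Let $n_u(t)$ be the number of visits to $u$ by time $t$. Let $D(t)$ be the number of distinct cells visited, and put
$$V(t)=\sum_u\min\{m,(n_u(t)-k)_+\}.$$
Both $D$ and $V$ increase by at most one per round. Let $t^*$ be the first time at which $D=2ms$ or $V=4ms$, or the last round if neither occurs. This time is deterministic.

Suppose $D(t^*)=2ms$. Then at least $ms$ first visits are each followed, by time $t^*$, by $s$ further first visits in the same group. The probability that none of them opens a sample is at most $e^{-\lambda}=1/N$.

Suppose $V(t^*)=4ms$. The cells are resolved by time $t^*$ independently, with probabilities
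$$1-(1-1/m)^{(n_u(t^*)-k)_+}\ge\frac1{2m}\min\{m,(n_u(t^*)-k)_+\}.$$
These sum to at least $2s$. Fewer than $s$ cells are resolved with probability at most $e^{-s/4}\le1/N$.

In all cases, the search continues beyond $t^*$ with probability at most $1/N$.

*The search is cheap.* Up to time $t^*$, the expected number of visits to unmarked cells, including the marking visits, is at most
$$\sum_u\min\{m,n_u(t^*)\}\le V(t^*)+kD(t^*)\le6kms.$$
Pulling arm 1 at these visits costs at most $6ks$. In expectation they produce at most $6ks$ marks, and hence at most $6k^2s$ pulls of arm 3. The expected number of samples opened is at most $2\lambda$, and each uses at most $s$ pulls. Correctly resolved cells cost nothing, and the failure events above cost at most 3 in total.

Thus the expected regret, apart from that of EXP4 on a list containing the truth, is at most $H=C'L\lambda^3$ for an absolute constant $C'$.

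Let $\eta^\circ$ pull arm 1 for $\lfloor H/\Delta\rfloor$ rounds and then start the search. By Lemma 1,
$$ER_t(\eta^\circ)\le2\min\{t\Delta,H\}+2\sqrt{2t\lambda}\le2(t\Delta)^{1-\gamma}H^\gamma+2\sqrt{2t\lambda}\le Ct^{1-\gamma}\lambda^2.$$

#### Proof of part (b)

Fix a strategy. We compare three kinds of laws.

- Under $P_r$, coordinate $r$ is relevant, and $\theta,h_1,\dots,h_m$ are independent and uniform.
- The law $P_r'$ is the same, except that $f_3\equiv1/8$.
- Under $P_0$, the mean rewards are the constants $(1/2,1/2,1/8)$.

Put $M=\lfloor mL/(16\lambda)\rfloor$, so that $M\le N$. Let $\tau_r$ be the first time at which arm 3 has been pulled $M$ times in all, or $L$ times with the $r$th coordinate in a single group. Set $\tau_r=N$ if neither happens. Define
$$Z_r=\sum_{n\le\tau_r}\Big(\frac12+\frac\Delta4-Y_{I_n,n}\Big),\qquad|Z_r|\le N.$$
By Lemma 3(i), $Ef^*(X_n)\ge1/2+\Delta/4$ for every $g\in\mathcal G$. The event $\{n\le\tau_r\}$ is determined before round $n$, and the regret of each round is nonnegative. Therefore $E_rR_N\ge E_rZ_r$.

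*Comparing $P_r$ with $P_r'$.* With probability at least $1-1/N$, the $r$th coordinates of $X_1,\dots,X_N$ fall in distinct cells. Condition on such covariates and on $\theta$. A sequence of observations stopped at $\tau_r$ involves at most $L$ values of each $h_b$, at distinct points and each only once. Averaging its likelihood over the $h_b$ gives its likelihood under $P_r'$. The two laws of the stopped observations are thus within $1/N$ in total variation.

*Comparing $P_r'$ with $P_0$.* Reveal all covariates and the rewards of all arms. The likelihood ratio is the average over $\theta$ of
$$\prod_{n\le N}\big(1+2\Delta y_\theta(X_{n,r})(2Y_{2,n}-1)\big).$$
By Lemma 3(i) and (4), the chi-square divergence is
$$4^{-L}\sum_{\theta,\theta'}\big(1+4\Delta^2\,\overline{y_\theta y_{\theta'}}\big)^N-1\le2^{-L}e^{4N\Delta^2}+e^{4\Delta^2/N^2}-1\le2N^{-2}.$$
The total variation distance is therefore at most $1/N$.

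Let $T_r$ be the number of pulls of arm 3 up to time $\tau_r$. The two comparisons give
$$E_rR_N\ge E_0Z_r-4=E_0\Big[\frac{\Delta\tau_r}4+\frac{3T_r}8\Big]-4. \tag{5}$$

*Few coordinates can be served at once.* Call a coordinate *crowded* for a set of $M$ rounds if, in that coordinate, at least $L$ of their covariates fall in one group. For a fixed set, the coordinates are crowded independently, each with probability at most
$$m\Big(\frac{eM}{mL}\Big)^L\le e^{-L}.$$
There are at most $N^M\le e^{mL/16}$ sets. The probability that some set has at least $m/2$ crowded coordinates is thus at most $e^{mL/16}2^me^{-mL/2}\le1/2$.

Outside this event, consider the rounds of the first $M$ pulls of arm 3, padded arbitrarily if there are fewer. At least half of the coordinates are not crowded for this set. For each such coordinate, either $\tau_r=N$ or $T_r=M$. Averaging (5) over $r$ yields
$$\frac1m\sum_rE_rR_N\ge\frac14\min\Big\{\frac{N\Delta}4,\frac{3M}8\Big\}-4\ge c\,m^\gamma N^{1-\gamma}.\qquad\square$$

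### A.4 Proof of Theorem 4

A class $\mathcal G$ *$\epsilon$-shatters* $x_1,\dots,x_q$ if there are levels $b_1,\dots,b_q$ with the following property. For each $\sigma\in\{-1,1\}^q$, some $g_\sigma\in\mathcal G$ satisfies $\sigma_k(g_\sigma(x_k)-b_k)\ge\epsilon$ for all $k$. Let $v(\epsilon)$ be the supremum of such $q$. Nets of a class are taken inside the class.

**Lemma 4** (Mendelson and Vershynin, 2003, Theorem 1). *There are absolute constants $0<c_1\le1\le C_1$ such that, for every probability measure $\mu$ and $0<\epsilon<1$, a class of functions bounded by 1 has an $\epsilon$-net in $L_2(\mu)$ of log-cardinality at most $C_1v(c_1\epsilon)\log(2/\epsilon)$.*

**Lemma 5** (Pollard's inequality; Györfi et al., 2002, Theorem 9.1). *Suppose a countable class of $[0,1]$-valued functions has an $\epsilon/8$-net of size at most $\mathcal N$ in every empirical $L_1$ distance. For $n$ i.i.d. observations, all empirical means over the class are within $\epsilon$ of their expectations with probability at least $1-8\mathcal Ne^{-n\epsilon^2/128}$.*

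The main step converts the regret guarantee into a bound on $v$. Put $p=1/\gamma-2>0$.

**Lemma 6.** *Under Assumption 2, each $\mathcal G_r$ satisfies*
$$v(\epsilon)\le C_\gamma A^{1/\gamma}(\log N)^{2/p}\,\epsilon^{-p}\qquad\text{for all }\epsilon\ge8AN^{-\gamma}.$$

*Proof.* Define $\Lambda$ by $(c_1\Lambda)^p=100C_1\log N$. Let $8AN^{-\gamma}\le\epsilon\le1/4$. Suppose $x_1,\dots,x_q$ are $\epsilon$-shattered, and let $\mu$ be uniform on them.

First suppose that $\mathcal G_r$ has a $\Lambda\epsilon$-net in $L_2(\mu)$ of log-cardinality at most $q/100$. Then there are $g_0\in\mathcal G_r$ and $\Sigma\subset\{-1,1\}^q$ such that
$$|\Sigma|\ge2^qe^{-q/100},\qquad\|g_\sigma-g_0\|_{L_2(\mu)}\le\Lambda\epsilon\quad\text{for all }\sigma\in\Sigma.$$
Take $P_X=\mu$, any two-armed strategy, and a round $n\le q/(1100\Lambda^2\epsilon^2)$. Consider two joint laws of $(\sigma,\sigma')$ and the observations before round $n$.

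- Under $P$, the vectors $\sigma,\sigma'$ are independent and uniform on $\Sigma$, and $(f_1,f_2)=(g_\sigma,g_{\sigma'})$.
- Under $Q$, they are independent and uniform on $\{-1,1\}^q$, and $f_1=f_2=g_0$.

For Bernoulli means $a,b\in[1/4,3/4]$, the divergence is at most $\frac{16}3(a-b)^2$. By the chain rule,
$$\mathrm{KL}(P\|Q)\le\frac q{50}+\frac{32}3n\Lambda^2\epsilon^2\le0.03q.$$

Let $\pi_k$ be the strategy's conditional probability of choosing arm 1 at $x_k$ in round $n$, and put
$$U=\frac1q\sum_k\big[\pi_kI(\sigma_k<\sigma_k')+(1-\pi_k)I(\sigma_k>\sigma_k')\big].$$
Under $Q$, given the observations, the summands are independent, lie in $[0,1]$ and have mean $1/4$. Hoeffding's lemma and the variational formula for the divergence give
$$E_PU\ge\frac14-\sqrt{\frac{\mathrm{KL}(P\|Q)}{2q}}\ge\frac18.$$
The expected regret in round $n$ under $P$ is therefore at least $2\epsilon E_PU\ge\epsilon/4$.

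Now let $t=\lfloor(4A/\epsilon)^{1/\gamma}\rfloor+1$. Then $t\le2(4A/\epsilon)^{1/\gamma}\le N$ and $t\epsilon/4>At^{1-\gamma}$. Assumption 2 forces $t>q/(1100\Lambda^2\epsilon^2)$. It follows that
$$q\le V\epsilon^{-p},\qquad\text{where }V=2200\Lambda^2(4A)^{1/\gamma}.$$

If no such net exists, then $\Lambda\epsilon<1$, and Lemma 4 gives $q\le100C_1\,v(c_1\Lambda\epsilon)\log N$. Combining the two cases,
$$v(\epsilon)\le\max\big\{V\epsilon^{-p},\ (c_1\Lambda)^p\,v(c_1\Lambda\epsilon)\big\}.$$
We have $c_1\Lambda>1$, and $v$ vanishes above $1/4$. Finitely many iterations therefore give $v(\epsilon)\le V\epsilon^{-p}$. □

*Proof of Theorem 4.* Let $\mathcal G=\bigcup_r\mathcal G_r$. For $n\le N$, put
$$\epsilon_n=C_2\Big(An^{-\gamma}(\log N)^{\gamma/(1-2\gamma)}+\sqrt{\log(mN)/n}\Big),$$
where $C_2$ is sufficiently large in terms of $\gamma$. Note that $p+2=1/\gamma$ and $1+2/p=1/(1-2\gamma)$. By Lemmas 4 and 6, the class $\mathcal G$ has an $\epsilon_n/16$-net in every $L_2(\mu)$, and hence in every $L_1(\mu)$, of log-cardinality at most
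$$\log m+C_\gamma' A^{1/\gamma}(\log N)^{1+2/p}\epsilon_n^{-p}\le n\epsilon_n^2/512.$$

The strategy pulls any arm in round 1. After each round $n=1,2,4,\dots$, it chooses such a net for the empirical distribution of $X_1,\dots,X_n$. Every $l$-tuple $(g_1,\dots,g_l)$ from the net defines the rule $x\mapsto\operatorname{argmax}_ig_i(x)$. In rounds $n+1,\dots,\min\{2n,N\}$, the strategy runs EXP4 over these rules.

Apply Lemma 5 to the class $\{|g-g'|:g,g'\in\mathcal G\}$, with $\log\mathcal N\le n\epsilon_n^2/256$. The failure probability is at most $8e^{-n\epsilon_n^2/256}\le1/N$. Outside the failure event, each $f_i$ is within $2\epsilon_n$ of a member $g_i$ of the net in $L_1(P_X)$. The corresponding rule has expected regret per round at most
$$\sum_i\|f_i-g_i\|_{L_1(P_X)}\le2l\epsilon_n.$$

By Lemma 1, EXP4 adds at most $l\,n\epsilon_n$. The expected regret of this stage is thus at most $3l\,n\epsilon_n+1$. Sum over the powers of two $n<N$, and use $\sqrt{N\log N}\le C_\gamma N^{1-\gamma}$, to obtain the stated bound. □
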